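# SERIES ESTIMATORS ARE MINIMAX OVER EVERY SPACE OF SMOOTH MONOTONE INDICES

Claude

*Autonomous unpublished manuscript*

This paper determines how accurately the conditional means $\mathbf E[Y|\lambda(X)=t]$ can be estimated simultaneously for all $t\in[0,1]$ and all $\lambda$ in a function space $\Lambda$. The response is bounded, the indices have densities bounded above and below, and the conditional means are $\beta$-Hölder. The indices are uniformly increasing and $(\beta+1)$-Hölder in one covariate. The space $\Lambda$ is pointwise separable, and its entropy is unrestricted. For every such $\Lambda$ and every sample size, the minimax risk is determined up to constants by a Rademacher average over the level sets of the indices, and a spline series estimator attains it. For an $s$-Hölder ball of such indices of $d\ge2$ covariates, $s\ge\beta+1$, the rate is $n^{-\beta/(1+\gamma+\beta\max\{2,\gamma\})}$ with $\gamma=(d-1)/s$. At $\gamma=2$ there is an additional logarithmic factor, whose power depends on the parity of $d$. If $1<s<\beta+1$ and the covariates have a positive density on the unit cube, the smoothness assumption on the conditional means forces $\mathbf E[Y|X]$ to be constant there.

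## 1. INTRODUCTION

This paper asks for the best possible accuracy in estimating $g_\lambda(t)=\mathbf E[Y|\lambda(X)=t]$ when the error is measured uniformly over $t$ and over $\lambda\in\Lambda$. Song (2008) bounded this error for series estimators in terms of the entropy of $\Lambda$. Such bounds are used when the conditioning variable is estimated or selected from the sample. They leave two questions open. Which feature of $\Lambda$ makes the problem hard? Is anything lost by running a separate univariate regression for each $\lambda$?

There is a reason to expect a loss. Every $g_\lambda$ is an average of the same function $\mathbf E[Y|X]$. Requiring all these averages to be smooth places infinitely many restrictions on that function, and an estimator that pools information across indices might exploit them. Enlarging $\Lambda$ thus makes the loss function more demanding, but it also shrinks the model. The second effect can be drastic. Theorem 3 shows that if the conditional means have smoothness $\beta$ over a Hölder ball of order $s\in(1,\beta+1)$, then under a positive design density the regression function is constant.

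Our main result, Theorem 1, covers indices that are monotone and have smoothness $\beta+1$ along one covariate. For every space of such indices, pooling improves the worst-case risk by at most a constant factor:

$$
\text{minimax risk}\ \asymp\ \inf_{K\ge1}\{K^{-\beta}+R_n(1/K)\},
$$

and a spline series estimator attains the right-hand side. Here $R_n(h)$ is a Rademacher average over $h$-neighborhoods of the level sets $\{\lambda=t\}$. Only the collection of level sets matters, regardless of how they are assembled into functions. The constants are uniform in $n$ and $\Lambda$. Theorem 2 evaluates the risk for Hölder classes, including those whose entropy integral diverges.

For a single index, Stone (1982) found the optimal rate $(\log n/n)^{\beta/(2\beta+1)}$. Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015) showed that series estimators attain it. Plassier, Portier, and Segers (2020) studied least squares uniformly over a class of responses, with the regressors held fixed.

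Uniformity over the conditioning variable was considered by Andrews (1995) and Song (2008). The closest later results are those of Mammen, Rothe, and Schienle (2012, 2016) and Escanciano, Jacho-Chávez, and Lewbel (2014). They give upper bounds and expansions for kernel methods under entropy conditions on $\Lambda$. For a Hölder ball, the expansion of Mammen et al. (2012, Thm. 1) involves the entropy exponent $d/s$ and requires it to be at most 2. We find that the minimax risk is governed by $(d-1)/s$, and we place no upper limit on this exponent. We know of no earlier matching lower bound for an infinite-dimensional $\Lambda$.

Several ingredients have precedents. The exponent $(d-1)/s$ is that of the entropy of smooth boundaries (Dudley, 1974), and thin neighborhoods of surfaces arise in cluster detection (Arias-Castro, Candès, and Durand, 2011). Our lower bound starts from the classical device of attaching random labels to points that the sample is likely to miss (Devroye, Györfi, and Lugosi, 1996, Ch. 14). The main work is to smooth these points so that all the conditional means obey the Hölder constraint while the Rademacher average keeps its size.

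Section 2 sets up the model and gives examples. Section 3 defines the estimator and states the results. Concluding remarks are in Section 4, and the proofs are in the Appendix.

## 2. DEFINITIONS AND EXAMPLES

### 2.1. Definitions

We observe $n$ independent copies of $(Y,X)$, where $|Y|\le1$ and $X=(U,V)\in\mathbf R\times\mathcal V$. Here $\mathcal V$ is an arbitrary measurable space.

For $s>0$, the Hölder norm $\|f\|_{(s)}$ is the sum of the sup norms of the partial derivatives of order less than $s$ and of the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. For integer $s$, the derivatives of order $s-1$ are thus Lipschitz. Norms of functions of $t$ are taken over $[0,1]$. We write $|J|$ for the length of an interval $J$, and $\varepsilon_1,\varepsilon_2,\ldots$ for independent random signs, independent of all else. Expectations are outer expectations where necessary.

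Fix $\beta>0$, $L>0$, $B\ge1$, and $D\ge4B^2$.

**Assumption 1.** $\Lambda$ is a nonempty class of measurable real functions on $\mathbf R\times\mathcal V$ that has a countable subset dense under pointwise convergence. For each $\lambda\in\Lambda$ and $v\in\mathcal V$:

(a) $\lambda(\cdot,v)$ is a bijection of $\mathbf R$ whose inverse $t\mapsto\phi_{\lambda,t}(v)$ has a continuous derivative with values in $[1/B,B]$;

(b) $\|t\mapsto\phi_{\lambda,t}(v)\|_{(\beta+1)}\le B$.

Monotonicity in one continuous covariate is a familiar condition; see Mammen et al. (2012, Assumption 6). No regularity in $v$ is required. The level set $\{\lambda=t\}$ is the graph $u=\phi_{\lambda,t}(v)$, so we call

$$
\Phi\triangleq\{\phi_{\lambda,t}:\lambda\in\Lambda,\ t\in[0,1]\}
$$

the family of level sets.

**Assumption 2.** For each $\lambda\in\Lambda$:

(a) $\mathbf P\{\lambda(X)\in J\}\le D|J|$ for every interval $J$ that meets $[0,1]$, and $\mathbf P\{\lambda(X)\in J\}\ge|J|/D$ for every interval $J\subset[0,1]$;

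(b) $g_\lambda$ has a version with $\|g_\lambda\|_{(\beta)}\le L$.

Condition (a) takes the place of the usual eigenvalue condition. Condition (b) is the standard sufficient condition for the approximation requirement in Song (2008, Assumption 4). Neither $\mathbf E[Y|X]$ nor the law of $X$ has to be smooth.

Let $\mathcal P$ be the set of all laws that satisfy Assumption 2. The minimax risk is

$$
\mathcal M_n(\Lambda)\triangleq\inf_{\tilde g}\ \sup_{\mathbf P\in\mathcal P}\ \mathbf E\sup_{\lambda\in\Lambda}\|\tilde g_\lambda-g_\lambda\|_\infty ,
$$

where each $\tilde g_\lambda$ may use the whole sample $(Y_i,X_i)_{i=1}^n$ and knowledge of $\Lambda$.

### 2.2. Examples

**2.2.1. Control Functions.** In the triangular model of Newey, Powell, and Vella (1999), the generated regressor is a first-stage residual $\lambda(u,v)=u-f(v)$. Then $\phi_{\lambda,t}=t+f$. Assumption 1 holds for every $\beta$ when $f$ ranges over any uniformly bounded, pointwise separable class. The functions $f$ may be discontinuous.

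**2.2.2. Hölder Balls.** Let $\mathcal V=[0,1]^{d-1}$, $d\ge2$, $s>1$, and $0<\delta\le1/2$. Define

$$
\Lambda_s(\delta)\triangleq\{(u,v)\mapsto u+f(u,v):\|f\|_{(s)}\le\delta\}.
$$

By the inverse function theorem, the maps $(t,v)\mapsto\phi_{\lambda,t}(v)$ are bounded in $\|\cdot\|_{(s)}$ on $[0,1]^d$. Hence Assumption 1 holds, with a suitable $B$, when $s\ge\beta+1$.

## 3. MINIMAX OPTIMALITY OF SERIES ESTIMATORS

Let $q\triangleq\lceil\beta\rceil$. For an integer $K\ge1$, put $h=1/K$. Let $p^K=(p_1,\ldots,p_{K+q})'$ be the B-splines of degree $q$ with knots in $h\mathbf Z$ whose supports meet $(0,1)$, normalized to sum to one on $[0,1]$. Let $\omega(t)\triangleq\max\{0,\min\{1,t/h,(1-t)/h\}\}$. With $\lambda_i=\lambda(X_i)$, define $\hat g_\lambda(t)$ by clipping

$$
p^K(t)'\Big[\sum_{i=1}^n\omega(\lambda_i)p^K(\lambda_i)p^K(\lambda_i)'\Big]^{-}\sum_{i=1}^n\omega(\lambda_i)p^K(\lambda_i)Y_i
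$$

to $[-1,1]$, where $[\cdot]^-$ is the Moore–Penrose inverse. This is the usual series estimator on $[0,1]$, with a taper in the two end cells so that observations enter the fit continuously as $\lambda$ varies.

### 3.1. Arbitrary Index Spaces

Let $0<h\le1$. Call independent random points $X_i=(U_i,V_i)$, $i\le n$, *$h$-spread* if

$$
\sum_{i=1}^n\mathbf P\{|U_i-\phi(V_i)|\le r\}\le nr\qquad\text{for all }\phi\in\Phi,\ r\ge h. \tag{1}
$$

The points need not be identically distributed and may be deterministic. With $T(y)\triangleq\max\{0,1-|y|\}$, define

$$
R_n(h)\triangleq\sup\ \mathbf E\sup_{\phi\in\Phi}\Big|\frac1{nh}\sum_{i=1}^n\varepsilon_i\,T\Big(\frac{\phi(V_i)-U_i}{h}\Big)\Big|, \tag{2}
$$

where the outer supremum is over all $h$-spread points.

**THEOREM 1.** *Suppose that Assumption 1 holds. There are constants $c,C>0$, depending only on $(\beta,B,D,L)$, such that the following hold for every $n\ge1$.*

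*(i) For every $K\ge1$,*

$$
\sup_{\mathbf P\in\mathcal P}\mathbf E\sup_{\lambda\in\Lambda}\|\hat g_\lambda-g_\lambda\|_\infty\le C\{K^{-\beta}+R_n(1/K)\}.
$$

*(ii) $\mathcal M_n(\Lambda)\ge c\,\inf_{K\ge1}\{K^{-\beta}+R_n(1/K)\}$.*

Since the constants are uniform in $\Lambda$, the theorem also applies to spaces that change with $n$, such as sieves and shrinking neighborhoods. Two spaces that satisfy Assumption 1 and share the same $\Phi$ have minimax risks of the same order, however different their entropies are.¹

The theorem also identifies when uniform consistency is possible.

**COROLLARY 1.** *For a fixed $\Lambda$ satisfying Assumption 1, $\mathcal M_n(\Lambda)\to0$ if and only if*

$$
\sup_{v_1,\ldots,v_n}\mathbf E\sup_{\phi\in\Phi}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\phi(v_i)\Big|\to0. \tag{3}
$$

Condition (3) is the symmetrized form of the uniform Glivenko–Cantelli property of $\Phi$ (Dudley, Giné, and Zinn, 1991).

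### 3.2. Hölder Index Spaces

The model $\mathcal P$ leaves the law of $V$ free, and the proof of Theorem 1(ii) uses a discrete $V$. For Hölder classes, the same construction works with a known uniform design.

**THEOREM 2.** *Let $\mathcal V=[0,1]^{d-1}$, $d\ge2$, $s>0$, and $\gamma\triangleq(d-1)/s$. Suppose that Assumption 1 holds and that, for some $B_1\ge1$,*

*(a) $\|\phi\|_{(s)}\le B_1$ for all $\phi\in\Phi$, and*

*(b) $\Lambda$ contains $u-f(v)$ whenever $\|f\|_{(s)}\le1/B_1$.*

*Then, as $n\to\infty$,*

$$
\mathcal M_n(\Lambda)\asymp
\begin{cases}
n^{-\beta/(2\beta+1+\gamma)}, & \gamma<2,\\[2pt]
(n^{-1}\log n)^{\beta/(2\beta+3)}, & \gamma=2,\ d\text{ odd},\\[2pt]
(n^{-1}\log^2 n)^{\beta/(2\beta+3)}, & \gamma=2,\ d\text{ even},\\[2pt]
n^{-\beta/(\gamma\beta+1+\gamma)}, & \gamma>2.
\end{cases}
$$

*The series estimator attains this rate when $K^{-\beta}$ is of the same order. The rate is unchanged if $X$ is known to be uniform on $[-B,B]\times[0,1]^{d-1}$.*

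The theorem covers $\Lambda_s(\delta)$ for $s\ge\beta+1$, and control functions with an $s$-Hölder first stage for every $s>0$. In these examples uniformity always costs a power of $n$. For $\beta=1$ and $s=2$, Stone's rate $(\log n/n)^{1/3}$ becomes $n^{-2/7}$ when $d=2$ and $(\log n/n)^{1/5}$ when $d=5$.

Parity enters because the critical smoothness $(d-1)/2$ is an integer exactly when $d$ is odd. The smaller logarithm in that case is the phenomenon found in optimal matching by Ajtai, Komlós, and Tusnády (1984).

### 3.3. The Extra Derivative

The next result explains the order $\beta+1$ in Assumption 1(b). It does not use Assumption 1.

**THEOREM 3.** *Suppose that $\mathbf P$ satisfies Assumption 2.*

*(i) For all $\lambda,\lambda'\in\Lambda$, with $C$ depending only on $(\beta,D,L)$,*

$$
\|g_\lambda-g_{\lambda'}\|_\infty\le C\|\lambda-\lambda'\|_\infty^{\beta/(\beta+1)}.
$$

*(ii) Let $\Lambda=\Lambda_s(\delta)$ with $1<s\le\beta+1$. Suppose that $X$ has a Lebesgue density that is positive on $[0,1]^d$, and that $\mathbf E[Y|X]$ is not almost everywhere constant on $[0,1]^d$. Then $s=\beta+1$, and for this $\mathbf P$ the exponent in (i) cannot be increased.*

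Part (i) is a counterpart of Lemma A2(ii) of Song (2008) for continuously distributed indices.² Part (ii) rests on the fact that a derivative of the perturbation of $\lambda$ enters the perturbation of $g_\lambda$ when index sufficiency fails. This effect is visible in the expansions of Mammen et al. (2012) and Hahn and Ridder (2013).

## 4. CONCLUSION

For indices that are monotone and sufficiently smooth in one covariate, the difficulty of estimating all the conditional means is determined by the level sets. Separate spline regressions are then optimal up to a constant. The results assume a bounded response and a scalar index, and the optimal $K$ depends on $\beta$ and $\Lambda$. Data-driven choice of $K$ and indices with no common monotone direction are not treated here.

## NOTES

1. Theorem 1(i) also holds uniformly over responses $\alpha(Y)$, $\alpha\in\mathcal A$, if $\mathcal A$ is a countable class of functions with sup norm and total variation at most one, and Assumption 2(b) holds for each $\alpha(Y)$. This covers conditional distribution functions. The one change needed is indicated in the proof.

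2. Song's lemma assumes that a $\sigma$-finite measure dominates the conditional laws of $(Y,X)$ given $\lambda(X)=t$. These laws are mutually singular for distinct $t$, so at most countably many can be dominated. That assumption is therefore unavailable under Assumption 2(a).

## APPENDIX: Mathematical Proofs

The constants $c$ and $C$ depend only on the fixed parameters of the statement being proved. We write $\mathbf E_\varepsilon$ for expectation over the signs, and $y_i(\phi)\triangleq(\phi(V_i)-U_i)/h$. Points are *$(h,\kappa)$-spread* if (1) holds with $\kappa nr$ on the right. Fix $v_0\in\mathcal V$. The point $x_\infty\triangleq(B+2,v_0)$ lies at distance at least 2 from every level set in the $u$-direction.

We use the following form of the contraction inequality of Maurer (2016). Suppose that real functions $\psi_i$ and $\mathbf R^k$-valued functions $\Gamma_i$ on a set satisfy $|\psi_i(a)-\psi_i(a')|\le\|\Gamma_i(a)-\Gamma_i(a')\|$ and $|\psi_i(a)|\le\|\Gamma_i(a)\|$. Then

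$$
\mathbf E\sup_a\Big|\sum_i\varepsilon_i\psi_i(a)\Big|\le2\sqrt2\sum_{j=1}^k\mathbf E\sup_a\Big|\sum_i\varepsilon_i\Gamma_{ij}(a)\Big|. \tag{A.1}
$$

Maurer's inequality has no absolute values and has constant $\sqrt2$. To obtain (A.1), adjoin a point at which all the functions vanish.

We also need an interpolation fact. Given $\lambda$, a point $(u,v)$, and an interval $[t_0,t_0+ah]\subset[0,1]$ with $a\in\{1,\ldots,q+1\}$, define the *profile*

$$
\theta(z)\triangleq(\phi_{\lambda,t_0+hz}(v)-u)/h,\qquad z\in[0,a].
$$

Then $\theta'\in[1/B,B]$, and $\theta^{(q)}$ has Hölder constant at most $Bh^\beta$ with exponent $\beta+1-q$. Let $\boldsymbol\theta\triangleq(\theta(aj/q))_{j=0}^q$, and let $I\boldsymbol\theta$ be the polynomial of degree at most $q$ that interpolates these values. Interpolation reproduces the Taylor polynomial of $\theta$, so

$$
\|\theta-I\boldsymbol\theta\|_{(\beta+1)}\le Ch^\beta\quad\text{on }[0,a]. \tag{A.2}
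$$

At the point $X_i$, each coordinate of $\boldsymbol\theta$ equals $y_i(\phi)$ for some $\phi\in\Phi$ that does not depend on $i$.

### A.1. Proofs of the Main Results

**Proof of Theorem 1(i).** By Assumptions 1(a) and 2(a), the sample is $(h,2BD)$-spread. Apply Lemma A2 to the empirical law of $(Y,\lambda(X))$. Then symmetrize, and remove the factors $Y_i\in[-1,1]$ by the contraction principle. (For Note 1, remove the factors $\alpha(Y_i)$ by ordering the $Y_i$, summing by parts, and using Lévy's inequality.) It remains to show that

$$
\mathbf E\sup_{\lambda,F}\Big|\frac1{nh}\sum_i\varepsilon_iF(\lambda(X_i))\Big|\le C\{h^\beta+R_n(h)\}, \tag{A.3}
$$

where $F$ ranges over the functions $\omega p_j$ and $\omega p_jp_l$.

Each nonzero $F$ has the form $f((t-t_0)/h)$, where $f:\mathbf R\to[0,1]$ is Lipschitz and vanishes outside $[0,a]$, and $[t_0,t_0+ah]\subset[0,1]$. The pair $(f,a)$ comes from a finite list that depends only on $q$. Fix one pair.

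For a profile $\theta$, let $\zeta(\theta)$ be $(\lambda(u,v)-t_0)/h$ clipped to $[0,a]$. This is the zero of $\theta$ if there is one, and $F(\lambda(u,v))=f(\zeta(\theta))$. Suppose that two profiles have $\zeta=\zeta(\theta)<\tilde\zeta=\zeta(\tilde\theta)$. Then $\theta(\zeta)\ge0\ge\tilde\theta(\tilde\zeta)$, so $\tilde\zeta-\zeta\le B\{\theta(\tilde\zeta)-\tilde\theta(\tilde\zeta)\}$. With (A.2), this gives

$$
|f(\zeta(\theta))-f(\zeta(\tilde\theta))|\le C_1\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|+C_2h^\beta .
$$

For $b\in\mathbf R^{q+1}$, put $G_0(b)\triangleq\inf_\theta\{f(\zeta(\theta))+C_1\|b-\boldsymbol\theta\|\}$, with the infimum over all profiles. This function is $C_1$-Lipschitz, and

$$
0\le G_0(\boldsymbol\theta)\le f(\zeta(\theta))\le G_0(\boldsymbol\theta)+C_2h^\beta.
$$

Let $G(b)\triangleq\min\{G_0(b),(aB+1-\max_j|b_j|)_+\}$, which is Lipschitz with compact support. If $f(\zeta(\theta))=0$, then $G(\boldsymbol\theta)=0$. Otherwise $|\theta|\le aB$ on $[0,a]$, and $G(\boldsymbol\theta)=G_0(\boldsymbol\theta)$. Hence

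$$
|F(\lambda(u,v))-G(\boldsymbol\theta)|\le C_2h^\beta\,1\{|\theta(0)|\le aB\}.
$$

By the two parts of Lemma A1, the left side of (A.3) is at most $CR_n(h)+Ch^\beta\{1+R_n(h)\}$. ∎

**Proof of Theorem 1(ii).** Call the numbers $2^{-j}$, $j\ge0$, dyadic. Let $h_0$ be the largest dyadic number not exceeding $1/(16B)$, and let $h\le h_0$. Fix an even $C^\infty$ probability density $w$ supported in $[-2,2]$ and positive on $[-1,1]$. For use in Theorem 2, take $w$ affine with nonzero slope on $[1/4,3/4]$. Let $W$ be its distribution function.

Fix a configuration $x=((u_i,v_i))_{i\le n}$. Let $\mu_i$ be the law of $(u_i+hZ,v_i)$, where $Z$ has density $w$. Under $\mu_i$, the index $\lambda(X)$ has density

$$
f_{i,\lambda}(t)=\frac{d}{dt}W(y_i(\phi_{\lambda,t})).
$$

Define $F_\lambda\triangleq n^{-1}\sum_if_{i,\lambda}$ and $N_\lambda\triangleq n^{-1}\sum_i\varepsilon_if_{i,\lambda}$, together with

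$$
\kappa(x)\triangleq\sup_{\phi\in\Phi,\ r\ge h}\frac{\#\{i:|u_i-\phi(v_i)|\le r\}}{nr},\qquad
R(x)\triangleq\mathbf E_\varepsilon\sup_{\phi\in\Phi}\Big|\frac1{nh}\sum_i\varepsilon_iT(y_i(\phi))\Big|.
$$

For a function $F$ on $[0,1]$, let $|F|_h\triangleq\sup_{0\le t_0\le1-h}\|F(t_0+h\,\cdot)\|_{(\beta)}$. Treating increments shorter and longer than $h$ separately gives $\|F\|_{(\beta)}\le Ch^{-\beta}|F|_h$. The product and reciprocal rules for Hölder norms then give

$$
\|N/f\|_{(\beta)}\le Ch^{-\beta}|N|_h\quad\text{whenever } f\ge1/D\text{ on }[0,1]\text{ and }|f|_h\le1. \tag{A.4}
$$

We will prove the following three claims.

(A) For every $\lambda$, $|F_\lambda|_h\le C\kappa(x)$, and $\int_JF_\lambda\le C\kappa(x)|J|$ for every interval $J$ that meets $[0,1]$.

(B) If the configuration is random and $h$-spread, then $\mathbf E\sup_\lambda|N_\lambda|_h\le C\{h^\beta+R_n(h)\}$.

(C) For every configuration, $R(x)\le C\,\mathbf E_\varepsilon\sup_\lambda\|N_\lambda\|_\infty$.

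Assume them for now. Put

$$
S(x)\triangleq\mathbf E_\varepsilon\sup_\lambda|N_\lambda|_h,\qquad \tau\triangleq\frac{c_1}{1+\kappa(x)+h^{-\beta}S(x)},
$$

where $c_1\le1/2$ is a small constant. Under the law $\mu_*$, let $U$ be uniform on $[-B,B]$ and $V=v_0$. The density $f_{*,\lambda}$ of $\lambda(X)$ under $\mu_*$ is at most $1/2$ everywhere. On $[0,1]$ it equals $\partial_t\phi_{\lambda,t}(v_0)/(2B)\ge1/(2B^2)$, and $|f_{*,\lambda}|_h\le1/2$.

Give $X$ the law $(1-\tau)\mu_*+(\tau/n)\sum_i\mu_i$. Set $Y=0$ on the first component and $Y=\varepsilon_i$ on component $i$. The index density is $f_\lambda=(1-\tau)f_{*,\lambda}+\tau F_\lambda$, and

$$
g_\lambda=\tau N_\lambda/f_\lambda\quad\text{on }[0,1].
$$

For small $c_1$, claim (A) and $D\ge4B^2$ show that Assumption 2(a) holds and $|f_\lambda|_h\le1$. By (A.4), $\mathbf E_\varepsilon\sup_\lambda\|g_\lambda\|_{(\beta)}\le Cc_1\le L/64$. Lemma A3 and (C) now give $\mathcal M_n(\Lambda)\ge c\tau R(x)$. Thus every configuration satisfies

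$$
R(x)\le C\mathcal M_n(\Lambda)\{1+\kappa(x)+h^{-\beta}S(x)\}. \tag{A.5}
$$

Let the configuration be random and $h$-spread, with $h$ dyadic. It is then $r$-spread for each $r\in[h,1]$. In the definition of $\kappa$, radii above 1 contribute at most 1. Round the other radii up to dyadic numbers and apply Lemma A1(ii) at each of them. This gives $\mathbf E\kappa\le C+C\sum_rR_n(r)$, where the sum is over dyadic $r\in[h,1]$. Take expectations in (A.5), use (B), and take the supremum over $h$-spread points:

$$
R_n(h)\le C\mathcal M_n(\Lambda)\Big\{1+\sum_rR_n(r)+h^{-\beta}R_n(h)\Big\}. \tag{A.6}
$$

Choose $h$ to be the largest dyadic number at most $h_0$ with $R_n(h)\ge h^\beta$. To see that it exists, let each point equal a fixed $(\phi(v_0),v_0)$ with probability $h$ and $x_\infty$ otherwise. This shows that $R_n(h)\ge(1-h)^{n-1}$, which tends to 1 as $h\to0$.

We claim that $R_n(r)\le Cr^\beta$ for all dyadic $r\in[h,1]$. For $r\ge h_0$, use $R_n(r)\le1/r$. For $h<r\le h_0$, use the maximality of $h$. For $r=h<h_0$, Lemma A1(i) at scale $2h$ with $G(y)=2T(2y)$ gives $R_n(h)\le CR_n(2h)$.

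The expression in braces in (A.6) is therefore bounded. Hence $\mathcal M_n(\Lambda)\ge cR_n(h)\ge(c/2)\{h^\beta+R_n(h)\}$, which proves (ii).

**Proof of (A).** Let $\theta_i$ be the profile of $(u_i,v_i)$ with $a=1$. Then

$$
f_{i,\lambda}(t_0+hz)=h^{-1}(W\circ\theta_i)'(z).
$$

This vanishes identically on $[0,1]$ unless $|\theta_i|\le B+2$ throughout $[0,1]$. In that case $\|W\circ\theta_i\|_{(\beta+1)}\le C$. At most $(B+2)\kappa(x)nh$ values of $i$ contribute, which proves the first bound.

For the second bound, take $t\in J\cap[0,1]$. Only those $i$ with $|u_i-\phi_{\lambda,t}(v_i)|\le B|J|+2h$ contribute, and each has $\int_Jf_{i,\lambda}\le\min\{1,C|J|/h\}$. Multiplying by their number gives at most $C\kappa(x)n|J|$. ∎

**Proof of (B).** Let $\chi:\mathbf R^{q+1}\to[0,1]$ be Lipschitz, equal to 1 on $[-B-2,B+2]^{q+1}$, and zero outside $[-B-3,B+3]^{q+1}$. By the preceding proof,

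$$
N_\lambda(t_0+hz)=\frac1{nh}\sum_i\varepsilon_i\chi(\boldsymbol\theta_i)(W\circ\theta_i)'(z).
$$

Let $\Psi(z)$ be the same sum with $W\circ I\boldsymbol\theta_i$ in place of $W\circ\theta_i$. When $\chi(\boldsymbol\theta_i)>0$, both $\theta_i$ and $I\boldsymbol\theta_i$ are bounded in $\|\cdot\|_{(\beta+1)}$. Since $W$ is smooth, (A.2) gives

$$
\|N_\lambda(t_0+h\,\cdot)-\Psi\|_{(\beta)}\le Ch^\beta\,\frac{\#\{i:|\theta_i(0)|\le B+3\}}{nh}.
$$

By Lemma A1(ii), the expected supremum of this over $(\lambda,t_0)$ is at most $Ch^\beta\{1+R_n(h)\}$.

The function $\Psi$ is infinitely differentiable, and $\|\Psi\|_{(\beta)}\le C\sum_{j=0}^{q+1}\int_0^1|\Psi^{(j)}(z)|\,dz$. For fixed $j$ and $z$, the map $b\mapsto\chi(b)(W\circ Ib)^{(j+1)}(z)$ is Lipschitz with compact support, uniformly in $z\in[0,1]$. Lemma A1(i) gives $\mathbf E\sup_{\lambda,t_0}|\Psi^{(j)}(z)|\le CR_n(h)$. Integrate over $z$ and sum over $j$. ∎

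**Proof of (C).** First let $t\le1/2$. Put $t_j=t+4Bhj\in[0,1]$ and $W_{ij}=W(y_i(\phi_{\lambda,t_j}))$ for $j=0,1,2$. The argument of $W$ increases by at least 4 at each step. Hence $W_{ij}>0$ implies $W_{i,j+1}=1$.

Let $a_i=W_{i1}-W_{i0}$ and $b_i=W_{i2}-W_{i1}$. Checking the cases $W_{i0}>0$ and $W_{i0}=0$ gives

$$
\min\{a_i,1-a_i-b_i\}=\min\{W_{i0},1-W_{i0}\}=W(-|y_i(\phi_{\lambda,t})|).
$$

Since $w$ is positive on $[-1,1]$, $T(y)$ is a Lipschitz function of $W(-|y|)$ that vanishes at zero. So $T(y_i(\phi_{\lambda,t}))$ is a fixed Lipschitz function of $(a_i,b_i)$ that vanishes at the origin. Moreover,

$$
\Big|\frac1{nh}\sum_i\varepsilon_ia_i\Big|=\frac1h\Big|\int_{t_0}^{t_1}N_\lambda\Big|\le4B\|N_\lambda\|_\infty ,
$$

and the same bound holds for the $b_i$. Apply (A.1). For $t>1/2$, repeat the argument with $t_j=t-4Bhj$ and $1-W$ in place of $W$. ∎

**Proof of Corollary 1.** Let $r_n$ be the quantity in (3). For fixed $h$, subtracting $T(-U_i/h)$ from $T(y_i(\phi))$ and using (A.1) gives $R_n(h)\le h^{-1}n^{-1/2}+Ch^{-2}r_n$. By Theorem 1(i), $r_n\to0$ implies $\mathcal M_n(\Lambda)\to0$.

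Conversely, (A.6) with $h=h_0$ gives $R_n(h_0)\le C\mathcal M_n(\Lambda)$. Any points $(0,v_i)$ are $(h_0,1/h_0)$-spread. Lemma A1(i), with $G(y)=y$ on $[-B/h_0,B/h_0]$, gives $r_n\le CR_n(h_0)$. ∎

**Proof of Theorem 2.** Take $h=1/K$ with $h^\beta$ of the stated order, and let $m=\lfloor nh\rfloor$. We use the notation of Lemma A4. Substitution shows that in all four cases, for large $n$,

$$
h^{-\gamma}\le m^\vartheta\ \text{ for a fixed }\vartheta<1,\qquad \sqrt{h^{-\gamma}/m}\le Ch^\beta,\qquad \varrho\asymp h^{\beta+1}.
$$

*Upper bound.* Cover $\Phi$ by at most $e^H$ sup-norm balls of radius $h$ with centers $\phi_j\in\Phi$, where $1\le H\le Ch^{-\gamma}$ (van der Vaart and Wellner, 1996, Thm. 2.7.1). For $h$-spread points, let $n_j=\#\{i:|y_i(\phi_j)|\le2\}$. By independence and (1),

$$
\mathbf E\max_jn_j\le\log\sum_j\mathbf Ee^{n_j}\le H+2(e-1)nh\le Cm.
$$

Let $Z_j$ be the supremum of $|\sum_i\varepsilon_iT(y_i(\phi))|$ over the elements of $\Phi$ in the $j$th ball. Given the points, it depends on only $n_j$ signs. By (A.1) and condition (a),

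$$
\mathbf E_\varepsilon Z_j\le\sqrt{n_j}+Cn_j\rho(n_j,h)/h.
$$

The map $l\mapsto l\rho(l,h)$ is nondecreasing and subadditive, so $n_j\rho(n_j,h)\le(n_j+m)\rho(m,h)$. The bounded differences inequality gives

$$
\mathbf E_\varepsilon\max_jZ_j\le\max_j\mathbf E_\varepsilon Z_j+C\sqrt{H\max_jn_j}.
$$

Combining these bounds with Lemma A4, we obtain

$$
R_n(h)\le C\{\sqrt{H/m}+\rho(m,h)/h\}\le Ch^\beta. \tag{A.7}
$$

Now apply Theorem 1(i).

*Lower bound.* Let $X$ be uniform on $[-B,B]\times[0,1]^k$, where $k=d-1$. As for $\mu_*$ above, Assumption 2(a) holds and the index densities satisfy $|f_\lambda|_h\le1/2$.

Let $V_i$, $i\le M^k$, be independent and uniform on the respective cubes of Lemma A4. Let $\bar\mu_i$ be the law of $(1/2+hZ,V_i)$. The measure $(\tau/n)\sum_i\bar\mu_i$ has Lebesgue density at most $\tau\sup w$. For a small constant $\tau$, it is therefore bounded above by the law of $X$. Let $\mu_0$ be the difference, and label the components as in Lemma A3.

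Then $g_\lambda=\tau\bar N_\lambda/f_\lambda$. Here $\bar N_\lambda$ is the average over the $V_i$ of the function $N_\lambda$ for the configuration $(1/2,V_i)_{i\le M^k}$, completed by copies of $x_\infty$. This configuration is $h$-spread because $M^k\le nh$. By (B), (A.7), (A.4), and Jensen's inequality,

$$
\mathbf E_\varepsilon\sup_\lambda\|g_\lambda\|_{(\beta)}\le C\tau\le L/64
$$

when the constant $\tau$ is small enough.

For $f\in\mathcal F_h$, condition (b) allows the index $\lambda=u-f(v)/(4B_1)$. Since $w$ is affine on $[1/4,3/4]$,

$$
\bar N_\lambda\Big(\frac{1+h}2\Big)=\frac{M^k}{nh}\int\xi(v)\Big\{w(1/2)+\frac{w'(1/2)}{4B_1h}f(v)\Big\}dv .
$$

The first term has mean zero, and $\mathcal F_h$ is symmetric. Lemma A4 gives $\mathbf E_\varepsilon\sup_\lambda\|g_\lambda\|_\infty\ge c\varrho/h\ge ch^\beta$. Lemma A3 completes the proof. ∎

**Proof of Theorem 3.** (i) Let $\eta=\|\lambda-\lambda'\|_\infty$. We may assume $0<\eta\le1$. Apply Lemma A2 to the laws of $(Y,\lambda(X))$ and $(Y,\lambda'(X))$. The functions $\omega p_j$ and $\omega p_jp_l$ are $(C/h)$-Lipschitz, and their supports have probability at most $Ch$ under either law. Hence $\Delta\le C\eta/h$.

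The population spline fit for $\lambda'$ is therefore within $C(h^\beta+\eta/h)$ of $g_\lambda$. By the same lemma with $\Delta=0$, it is within $Ch^\beta$ of $g_{\lambda'}$. Take $h\asymp\eta^{1/(\beta+1)}$.

(ii) Let $\Lambda^0$ consist of the indices $u+f$ with $f\in C_c^\infty((0,1)^d)$ and $\|f\|_{(s)}<\delta$. For these indices, $\lambda(X)\in[0,1]$ exactly when $U\in[0,1]$. Put

$$
e_\lambda\triangleq\{Y-g_\lambda(\lambda(X))\}1\{0\le U\le1\}.
$$

Suppose that $\mathbf E[e_\lambda|X]=0$ for all $\lambda\in\Lambda^0$, and write $g$ for the conditional mean corresponding to $f=0$. By continuity, $g(u)=g_\lambda(u+f(u,v))$ on the cube. Taking $v$ on the boundary gives $g_\lambda=g$. For any $u\in(0,1)$, choosing $f(u,\cdot)$ to take both signs shows that $g$ is constant near $u$. Then $\mathbf E[Y|X]$ is constant on the cube, contrary to the hypothesis.

Hence $\mathbf E[e_\lambda b(X)]\ne0$ for some $\lambda\in\Lambda^0$ and $b\in C_c^\infty((0,1)^d)$. For $N\ge1$, let

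$$
\lambda_N=\lambda+\eta\,b\cos(N\lambda),\qquad\eta=c_2N^{-s},
$$

with $c_2$ small enough that $\lambda_N\in\Lambda^0$. We have $\mathbf E[e_\lambda\sin(N\lambda)]=0$ and $N\eta\to0$. Taylor's formula and the Riemann–Lebesgue lemma give

$$
\mathbf E[e_\lambda\sin(N\lambda_N)]=N\eta\,\mathbf E[e_\lambda b\cos^2(N\lambda)]+O(N^2\eta^2)=N\eta\{\tfrac12\mathbf E[e_\lambda b]+o(1)\}.
$$

On the left, $Y$ may be replaced by $g_{\lambda_N}(\lambda_N(X))$. The absolute value of the left side is thus at most $\|g_{\lambda_N}-g_\lambda\|_\infty+C\eta^{\min\{\beta,1\}}$. Now $N\eta\asymp\eta^{1-1/s}$ and $1-1/s\le\beta/(\beta+1)<\min\{\beta,1\}$. For large $N$, therefore,

$$
\|g_{\lambda_N}-g_\lambda\|_\infty\ge c\eta^{1-1/s},\qquad\|\lambda_N-\lambda\|_\infty\le C\eta.
$$

Comparison with (i) forces $s=\beta+1$, and the same display shows that the exponent is sharp. ∎

### A.2. Auxiliary Results

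**LEMMA A1.** *Suppose that Assumption 1 holds and that the points are $(h,\kappa)$-spread, with $h\le1\le\kappa$. Let $A\ge1$ be an integer.*

*(i) If $G:\mathbf R^k\to\mathbf R$ is Lipschitz and vanishes outside $[-A,A]^k$, then*

$$
\mathbf E\sup_{\phi_1,\ldots,\phi_k\in\Phi}\Big|\frac1{nh}\sum_i\varepsilon_iG(y_i(\phi_1),\ldots,y_i(\phi_k))\Big|\le CR_n(h),
$$

*where $C$ depends only on $\kappa$, $k$, $A$, and the Lipschitz constant.*

*(ii) There is a random variable $\Xi\ge0$ with $\mathbf E\Xi\le CR_n(h)$ such that*

$$
\sup_{\phi\in\Phi}\frac{\#\{i:|y_i(\phi)|\le A\}}{nh}\le\kappa(A+1)+\Xi.
$$

**Proof of Lemma A1.** (i) Replace each point by $x_\infty$, independently with probability $1-1/\kappa$. The new points are $h$-spread. By Jensen's inequality, the average in (2) for the original points is at most $\kappa R_n(h)$. The shifted points $(U_i+lh,V_i)$ are $(h,(1+|l|)\kappa)$-spread. This proves (i) for $k=1$ and $G=T(\cdot-l)$.

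Let $y\in[-A,A]$ and $y'\in\mathbf R$, and let $\bar y'$ be $y'$ clipped to $[-A,A]$. Integer translates of $T$ reproduce affine functions, so

$$
y-\bar y'=\sum_{|l|\le A}(l-\bar y')\{T(y-l)-T(y'-l)\}.
$$

Consequently, a 1-Lipschitz function $F$ that vanishes outside $[-A,A]$ satisfies

$$
|F(y)-F(y')|\le2A\sum_{|l|\le A}|T(y-l)-T(y'-l)|\qquad\text{for all }y,y'\in\mathbf R.
$$

Apply this to one coordinate of $G$ at a time. The hypotheses of (A.1) hold with $\Gamma_i$ a constant multiple of $(T(y_i(\phi_j)-l))_{j\le k,|l|\le A}$; the second follows by taking $y'$ large. This proves (i).

(ii) The function $G=\sum_{|l|\le A}T(\cdot-l)$ lies between the indicators of $[-A,A]$ and $[-A-1,A+1]$. Take $\Xi=\sup_\phi(nh)^{-1}|\sum_i\{G(y_i(\phi))-\mathbf EG(y_i(\phi))\}|$. Then symmetrize and use (i). ∎

For a law $\mu$ of $(y,t)\in[-1,1]\times\mathbf R$, define $Q_\mu\triangleq h^{-1}\int\omega p^Kp^{K\prime}d\mu$ and $r_\mu\triangleq h^{-1}\int y\,\omega p^Kd\mu$. Let $\hat g[\mu]$ be $p^{K\prime}Q_\mu^-r_\mu$ clipped to $[-1,1]$.

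**LEMMA A2.** *Let $\mu$ be the law of $(Y,\lambda(X))$ under Assumption 2, and let $\mu'$ be any law on $[-1,1]\times\mathbf R$. Let $\Delta$ be the largest absolute entry of $Q_{\mu'}-Q_\mu$ and $r_{\mu'}-r_\mu$. Then $\|\hat g[\mu']-g_\lambda\|_\infty\le C(h^\beta+\Delta)$.*

**Proof of Lemma A2.** On each cell, the $q+1$ nonzero B-splines form a basis of the polynomials of degree at most $q$. Equivalence of norms on this space and Assumption 2(a) place the eigenvalues of $Q_\mu$ in an interval $[c_3,C_3]$ that does not depend on $K$, with $c_3>0$.

We use the band structure of $Q_\mu$, as in Demko (1977). In the expansion $Q_\mu^{-1}=C_3^{-1}\sum_{j\ge0}(\mathrm{Id}-Q_\mu/C_3)^j$, the $j$th matrix has at most $2jq+1$ nonzero entries per row and spectral norm at most $(1-c_3/C_3)^j$. Hence the absolute row sums of $Q_\mu^{-1}$ are bounded. Since $Q_{\mu'}$ has the same band structure, it is invertible with a similar bound when $\Delta\le c_4$, for a small constant $c_4$.

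There is a spline $p^{K\prime}b$ within $Ch^\beta$ of $g_\lambda$ (DeVore and Lorentz, 1993, Ch. 7). The cellwise norm equivalence gives $\max_j|b_j|\le C$. The entries of $r_\mu-Q_\mu b$ are at most $Ch^\beta$ in absolute value, so those of $r_{\mu'}-Q_{\mu'}b$ are at most $C(h^\beta+\Delta)$.

If $\Delta\le c_4$, multiply by $Q_{\mu'}^{-1}$ and use $\sum_jp_j=1$. Clipping cannot increase the error. If $\Delta>c_4$, the error is at most $2\le2\Delta/c_4$. ∎

**LEMMA A3.** *Let the law $\mu_0+(\tau/n)\sum_{i=1}^m\mu_i$ of $X$ satisfy Assumption 2(a), where $m\le n$, $\tau\le1/2$, $\mu_0\ge0$, and $\mu_1,\ldots,\mu_m$ are probability measures. Under $\mathbf P_\varepsilon$, let $Y=0$ on component $0$ and $Y=\varepsilon_i$ on component $i$. Suppose that the conditional means $g^\varepsilon_\lambda$ satisfy $\mathbf E_\varepsilon\sup_\lambda\|g^\varepsilon_\lambda\|_{(\beta)}\le L/64$. Then every estimator has risk at least $\frac14\mathbf E_\varepsilon\sup_\lambda\|g_\lambda^\varepsilon\|_\infty$ at some $\mathbf P_\varepsilon\in\mathcal P$.*

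**Proof of Lemma A3.** Write $\|g\|=\sup_\lambda\|g_\lambda\|_\infty$ and $\nu=\mathbf E\|g^\varepsilon\|$. The law of $X$ is fixed, so $g^\varepsilon=\sum_i\varepsilon_ie_i$ for fixed functions $e_i$ of $(\lambda,t)$.

Draw $\varepsilon$, and then draw the sample. Let $\eta_i$ indicate that component $i$ is not sampled. The vector $\eta$ is independent of $\varepsilon$, and $\mathbf E\eta_i=(1-\tau/n)^n\ge1/2$. Put $\varepsilon_i'=(1-2\eta_i)\varepsilon_i$. Then $(\varepsilon',\text{sample})$ has the same law as $(\varepsilon,\text{sample})$. Let

$$
\Xi\triangleq\tfrac12\|g^\varepsilon-g^{\varepsilon'}\|=\Big\|\sum_i\varepsilon_i\eta_ie_i\Big\|.
$$

Jensen's inequality gives $\mathbf E\Xi\ge\nu/2$ and $\mathbf E\Xi^2\le\mathbf E\|g^\varepsilon\|^2$. The Khinchin–Kahane inequality, with the constant of Latała and Oleszkiewicz (1994), gives $\mathbf E\|g^\varepsilon\|^2\le2\nu^2$.

By Markov's inequality, the event $\mathcal E$ that both $\mathbf P_\varepsilon$ and $\mathbf P_{\varepsilon'}$ belong to $\mathcal P$ has probability at least $31/32$. The largest risk of $\tilde g$ over the $\mathbf P_\varepsilon\in\mathcal P$ is therefore at least

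$$
\tfrac12\mathbf E\big[1_{\mathcal E}\{\|\tilde g-g^\varepsilon\|+\|\tilde g-g^{\varepsilon'}\|\}\big]\ge\mathbf E[1_{\mathcal E}\Xi]\ge\frac\nu2-\sqrt{\frac{2\nu^2}{32}}=\frac\nu4 .\qquad∎
$$

For the last lemma, let $k\ge1$, $s>0$, and $\gamma=k/s$. On $[0,1]^k$, define

$$
\mathcal F_h\triangleq\{f:\|f\|_{(s)}\le1,\ \|f\|_\infty\le h\},\qquad
\rho(m,h)\triangleq\sup_{v_1,\ldots,v_m}\mathbf E\sup_{f\in\mathcal F_h}\frac1m\sum_{i=1}^m\varepsilon_if(v_i).
$$

Divide $[0,1]^k$ into $M^k$ equal cubes, where $M=\lfloor m^{1/k}\rfloor$, and let $\xi$ equal $\varepsilon_i$ on the $i$th cube. Let $\varrho=h^{1-\gamma/2}m^{-1/2}$ if $\gamma<2$ and $\varrho=m^{-1/\gamma}$ if $\gamma>2$. If $\gamma=2$, let $\varrho=(\log m/m)^{1/2}$ for integer $s$ and $\varrho=m^{-1/2}\log m$ otherwise.

**LEMMA A4.** *Fix $\vartheta<1$. If $h$ is sufficiently small and $h^{-\gamma}\le m^\vartheta$, then $\rho(m,h)\le C\varrho$ and $\mathbf E\sup_{f\in\mathcal F_h}\int f\xi\ge c\varrho$.*

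**Proof of Lemma A4.** *Upper bounds.* The entropy bound for Hölder balls and Dudley's chaining inequality give

$$
\rho(m,h)\le C\inf_{0\le\eta\le h}\Big\{\eta+m^{-1/2}\int_\eta^hr^{-\gamma/2}dr\Big\}.
$$

This suffices unless $\gamma=2$ and $s$ is an integer. For that case we use Fourier smoothing, as in Bobkov and Ledoux (2021).

Let $\psi$ be a smooth, radially nonincreasing function that equals 1 on $\{|j|\le3/4\}$ and 0 on $\{|j|\ge1\}$. Let $\Pi_N$ be the periodic Fourier multiplier with symbol $\psi(j/N)$. These operators are uniformly bounded on $L_1$ and $L_\infty$, and $\|f-\Pi_Nf\|_\infty\le CN^{-s}\|f\|_{(s)}$ for periodic $f$.

Extend $f\in\mathcal F_h$ to a 2-periodic function with $\|f\|_{(s)}\le C$. Since $s$ is an integer, $\sum_j(1+|j|^2)^s|\hat f(j)|^2\le C$. The Cauchy–Schwarz inequality applied to $\Pi_Nf$ gives

$$
\rho(m,h)\le CN^{-s}+Cm^{-1/2}\Big\{\sum_{|j|\le N}(1+|j|^2)^{-s}\Big\}^{1/2}.
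$$

With $N=m^{1/k}$ and $2s=k$, this is at most $C\varrho$.

*Lower bounds.* Work on the unit torus. Put $N_0=h^{-1/s}$ and $N_1=M/4$, so that $\log(N_1/N_0)\asymp\log m$. The coefficients $\hat\xi(j)$, $|j|\le N_1$, are orthogonal, with second moments of order $1/m$. Let $\mathcal T$ be a multiplier whose symbol $a$ is real, even, and supported in this range. At each point, $\mathcal T\xi$ is a Rademacher sum with variance of order $m^{-1}\sum_ja(j)^2$. Khinchin's inequality gives

$$
\mathbf E\int|\mathcal T\xi|^p\ge c\Big\{m^{-1}\sum_ja(j)^2\Big\}^{p/2},\qquad p\in\{1/2,1\}. \tag{A.8}
$$

For $N\in[N_0,N_1]$, let $\mathcal T_N=\Pi_N-\Pi_{N/2}$ and $f_N=N^{-s}\mathcal T_N\operatorname{sign}(\mathcal T_N\xi)$. This is a trigonometric polynomial of degree at most $N$ with sup norm at most $CN^{-s}$. By Bernstein's inequality, $cf_N\in\mathcal F_h$. By (A.8),

$$
\mathbf E\int f_N\xi=N^{-s}\,\mathbf E\int|\mathcal T_N\xi|\ge cN^{k/2-s}m^{-1/2}.
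$$

Take $N=N_0$ if $\gamma<2$, and $N=N_1$ if $\gamma>2$. If $\gamma=2$ and $s$ is not an integer, sum $f_N$ over the powers of two in $[N_0,N_1]$. The sum has sup norm at most $Ch$, and it is bounded in $\|\cdot\|_{(s)}$ by Bernstein's inverse theorem. The number of terms is of order $\log m$, and each contributes at least $cm^{-1/2}$.

Finally, let $\gamma=2$ with $s$ an integer. Put $\Pi=\Pi_{N_1}-\Pi_{N_0}$ and $\Xi=\sup_{f\in\mathcal F_h}\int f\xi$. If a periodic function $f$ has continuous derivatives of order at most $s$, all bounded by 1, then $c\Pi f\in\mathcal F_h$. Hence $|\int f\,\Pi\xi|\le C\Xi$. The Hahn–Banach and Riesz theorems give

$$
\Pi\xi=\sum_{|\alpha|\le s}\partial^\alpha\nu_\alpha
$$

for measures $\nu_\alpha$ of total variation at most $C\Xi$. After applying $\Pi_M$, which fixes the left side, we may take the $\nu_\alpha$ to be smooth functions.

Let $\mathcal J$ be the multiplier with symbol $(1+|j|^2)^{-s/2}$. By the periodic Mikhlin theorem, each $\mathcal J\partial^\alpha$, $|\alpha|\le s$, maps $L_1$ boundedly into weak $L_1$. Thus $\int|\mathcal J\Pi\xi|^{1/2}\le C\Xi^{1/2}$. The squares of the symbol of $\mathcal J\Pi$ sum to at least $c\log m$. Inequality (A.8) with $p=1/2$ yields

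$$
\mathbf E\Xi\ge(\mathbf E\Xi^{1/2})^2\ge c(\log m/m)^{1/2}.\qquad∎
$$
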